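# Variance-Regularized Multistage Stochastic Linear Programs: Optimality of the χ² Surrogate and Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the variance-regularized multistage stochastic linear program of Park, Jia and Hanasusanto can be approximated. This nonconvex program adds $\lambda$ times the conditional standard deviation of the cost-to-go at each of $T$ random stages, and its authors replace it with a convex $\chi^2$ distributionally robust program. We assume nonnegative costs, bounded feasible sets and relatively complete recourse. The two optimal values then differ by a factor of at most $r^T$, where $r=(1+\sqrt{1+\lambda^2})/2$, and this factor is attained. For fixed $T$ and $\lambda$ and rational data, no polynomial-time algorithm guarantees a smaller factor unless $\mathrm P=\mathrm{NP}$. In the same setting we find explicit thresholds $r^T=a_{T,0}>a_{T,1}>\dots>a_{T,T}=1$ with the following property: the gap problem for any factor strictly between $a_{T,k}$ and $a_{T,k-1}$ is complete for the $k$-th level of the polynomial hierarchy. When $T$ is part of the input, achieving the factor $r^{(1-\delta)T}$ is PSPACE-hard for every fixed $\delta\in(0,1)$.

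**Keywords:** multistage stochastic programming; variance regularization; distributionally robust optimization; hardness of approximation; polynomial hierarchy

## 1 Introduction

Generalization bounds for data-driven optimization typically grow with the standard deviation of the cost. This suggests adding the empirical standard deviation to the objective [10]. The penalty, however, destroys convexity. A popular remedy is distributionally robust optimization (DRO) over a $\chi^2$ ball, which is convex and agrees with the penalized objective when the variance is large enough [3, 8].

Park, Jia and Hanasusanto [11] bring this idea to multistage stochastic linear programming (MSLP) with Markov data. They introduce a recursion that penalizes the conditional standard deviation at every stage, and they set it aside as intractable because it is nonconvex. In its place they study a $\chi^2$ robust recursion, of the type used in [12], which is suited to stochastic dual dynamic programming (SDDP). Their Proposition 2 bounds the robust cost-to-go by the regularized one and gives a variance condition for equality. They also argue that the two formulations merge as the radius vanishes.

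This leaves the size of the gap undetermined, and it does not exclude a better surrogate. For one random stage and costs in $[0,1]$, Duchi and Namkoong [3, Theorem 1] bound the gap by $\lambda^2$. Ahmed [1] shows that two-stage mean-variance programs are NP-hard to solve exactly. We know of no approximation threshold for variance regularization, even with one random stage. We therefore ask:

> *"How close can any efficient method come to the variance-regularized problem, and what does it cost to come closer?"*

We answer both parts for every fixed horizon. Table 1 places the answer among earlier results.

**Table 1.** Results on variance regularization and its $\chi^2$ surrogate

| Work | Random stages | Gap to the surrogate | Hardness |
|---|---|---|---|
| Ahmed [1] | one | – | exact mean-variance problem is NP-hard |
| Duchi and Namkoong [3] | one | at most $\lambda^2$ for costs in $[0,1]$ | – |
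| Park et al. [11] | any | sign and an equality condition | – |
| This paper | any | factor $r^T$ for nonnegative costs, attained | all thresholds for fixed $T$ and $\lambda$ |

Under the assumptions of Section 2.1, we obtain three results.

1. The robust formulation approximates the regularized one within the factor $r^T$, and no convex objective does better in the worst case. The worst-case relative gap vanishes if and only if $T\lambda^2\to0$.

2. For fixed $T$ and $\lambda$, the factor $r^T$ is also the limit of polynomial-time computation unless $\mathrm P=\mathrm{NP}$. Below it, the complexity climbs the polynomial hierarchy one level at a time, and we locate each step exactly. For small $\lambda$, a $\Sigma_k^p$ oracle reduces the relative error to about $\binom{T}{k+1}(\lambda^2/4)^{k+1}$, and no further unless the hierarchy collapses.

3. When the horizon is part of the input, improving the exponent of $r^T$ by any fixed fraction is PSPACE-hard, even on instances whose robust value is known.

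The mechanism is that the regularizer can give a rare, cheap scenario a negative weight. The decision maker then wants the cost of that scenario to be high, while the recourse in it still minimizes that cost. A single minimizer thus becomes a sequence of opponents.

Several ingredients have precedents. The link between nonmonotonicity of mean-variance criteria and $\chi^2$ robustness appears in [9]. Our bound on the total negative weight is a case of Scarf's inequality [13]. Encoding quantifiers by nested linear programs with penalties for fractional moves goes back to Jeroslow [6], and hardness of approximation within the polynomial hierarchy is studied in [7]. The new elements are a hierarchy of surrogates and a hard family whose approximation factors obey the same recursion.

### Notation

We write $z_+=\max\{z,0\}$. For a random variable $Z$, $\|Z\|_2=(\mathbb E Z^2)^{1/2}$ and $\operatorname{sd}(Z)=\|Z-\mathbb EZ\|_2$. The levels of the polynomial hierarchy are $\Sigma_0^p=\mathrm P$ and $\Sigma^p_{k+1}=\mathrm{NP}^{\Sigma_k^p}$. Given $\lambda>0$, we set
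$$
\kappa=\sqrt{1+\lambda^2},\qquad \gamma=\frac{\kappa-1}{2},\qquad r=1+\gamma,\qquad \pi=\frac{\gamma}{\kappa}.
$$
For $\lambda\le1$ we have $\lambda^2/5\le\gamma\le\lambda^2/4$.

## 2 Problem Statement

We number the stages $0,\dots,T$, so the horizon in [11] is our $T+1$. Stage $0$ is deterministic. At each later stage, the data $\xi_t=(c_t,b_t,A_t,B_t)$ take one of at most $N$ values, with given Markov transition probabilities. In [11] these probabilities are kernel weights. The feasible set is
$$
\mathcal X_t(x_{t-1},\xi_t)=\{x_t\ge0: A_tx_t+B_tx_{t-1}=b_t\}.
$$

The two criteria of interest are
$$
\begin{aligned}
\mathcal M(Z)&=\mathbb EZ+\lambda\operatorname{sd}(Z)=\max\{\mathbb E[wZ]:\mathbb Ew=1,\ \|w\|_2\le\kappa\},\\
\mathcal D(Z)&=\max\{\mathbb E[wZ]:\mathbb Ew=1,\ \|w\|_2\le\kappa,\ w\ge0\}.
\end{aligned}\tag{1}
$$
The second expression for $\mathcal M$ follows from the Cauchy–Schwarz inequality. The functional $\mathcal D$ is the worst-case expectation over the ambiguity set (16) of [11].

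The variance-regularized problem, equation (15) of [11], is
$$
V_t(x_{t-1},\xi_t)=\min_{x_t\in\mathcal X_t(x_{t-1},\xi_t)}\Big\{c_t^\top x_t+\mathcal M\big(V_{t+1}(x_t,\tilde\xi_{t+1})\big)\Big\},\tag{2}
$$
where $V_{T+1}=0$ and expectations are conditional on $\xi_t$. Replacing $\mathcal M$ by $\mathcal D$ defines the robust cost-to-go $V_t^{\rm DR}$. We write $G$ and $G^{\rm DR}$ for the two stage-$0$ objectives, as functions of $x_0$, and $V$ and $V^{\rm DR}$ for their minima.

Recursion (2) requires optimal recourse in every scenario, including those with negative weight in (1). It therefore cannot be treated as one joint minimization over all decisions.

### 2.1 Assumptions

**(A1) Recourse.** After any scenario history and any feasible decisions along it, the next feasible set is nonempty and bounded.

**(A2) Nonnegative Costs.** Every feasible decision satisfies $c_t^\top x_t\ge0$.

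**(A3) Encoding.** In complexity statements, the data and transition probabilities are rational numbers written in binary, and $\lambda>0$ is fixed with $\lambda^2$ rational. The dimensions and $N$ may grow with the input. Except in Theorem 3, $T$ is fixed.

A sign restriction such as (A2) is needed for approximation factors to be meaningful.

### 2.2 Approximation Problem

A feasible first-stage decision is *$\alpha$-optimal* if $G(x_0)\le\alpha V$. For a fixed $\alpha>1$, the problem $\mathrm{Gap}(\alpha)$ takes an instance and a rational $\theta>0$. It must accept if $V\le\theta$ and reject if $V>\alpha\theta$. As usual, it belongs to a complexity class if some language in the class answers correctly in these two cases. Computing $V$ within the factor $\alpha$ solves $\mathrm{Gap}(\alpha)$.

## 3 The Distributionally Robust Surrogate

### 3.1 One-stage Inequalities

Since $\mathcal M$ is not monotone, an upper bound on $Z$ does not yield an upper bound on $\mathcal M(Z)$. We therefore use an upper and a lower bound together:
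$$
\mathcal H(U,L)=\max\big\{\mathbb E[uU-vL]:\ u,v\ge0,\ \ \mathbb Eu-\mathbb Ev=1,\ \ \|u+v\|_2\le\kappa\big\}.\tag{3}
$$
This is a convex program. Its value is nondecreasing in $U$ and nonincreasing in $L$.

**Lemma 1.** *Let $Z\ge0$.*

*(i) $\mathcal D(Z)\le\mathcal M(Z)\le r\,\mathcal D(Z)$.*

*(ii) If $L\le Z\le U$, then $\mathcal M(Z)\le\mathcal H(U,L)$.*

*(iii) If $U\le aZ$ and $L\ge\ell Z$ for constants $0\le\ell\le1\le a$, then $\mathcal H(U,L)\le(ra-\gamma\ell)\,\mathcal M(Z)$.*

Appendix A contains the proof. The extremal distribution has two points. If $Z$ equals $R$ with probability $\pi$ and $C\ge R$ otherwise, then $\pi(1-\pi)=\lambda^2/(4\kappa^2)$, and so
$$
\mathcal M(Z)=C+\Big(\frac{\lambda^2}{2\kappa}-\pi\Big)(C-R)=rC-\gamma R.\tag{4}
$$

A *shock process* is a sequence of independent variables $\omega_1,\dots,\omega_T\in\{0,1\}$ with $\mathbb P(\omega_t=1)=\pi$. We call the event $\omega_t=1$ a shock.

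### 3.2 Worst-case Gap

**Theorem 1 (Sharp Gap).** *Under (A1) and (A2), for all $T\ge1$ and $\lambda>0$,*
$$
G^{\rm DR}\le G\le r^T G^{\rm DR}.
$$
*Hence $V^{\rm DR}\le V\le r^TV^{\rm DR}$, and every robust optimal first-stage decision is $r^T$-optimal for (2). There is an instance with $V=r^TV^{\rm DR}>0$. There is also an instance for which no convex function $\tilde G$ satisfies $\tilde G\le G\le\alpha\tilde G$ with $\alpha<r^T$.*

Appendix B gives the proof. The formulations thus merge uniformly over instances precisely when $T\lambda^2\to0$. At the radius $\lambda=N^{-2/(p+4)}$ suggested in [11] for $p$-dimensional data, this means $T=o(N^{4/(p+4)})$.

**Remark 1.** The equality condition in [11, Proposition 2] must also be imposed at later nodes. Let $\lambda\le1/2$ and toss a fair coin at stage 1. After tails the cost is $0$. After heads it is $1$, unless a shock at stage 2 reduces it to $0$. The regularized cost-to-go at stage 1 has variance $r^2/4\ge\lambda^2$. Nevertheless, $V=r(1+\lambda)/2$ and $V^{\rm DR}=(1+\lambda)/2$.

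**Remark 2.** Theorem 1 does not extend to the polyhedral enlargement of the $\chi^2$ ball in [11, Proposition 3]. For uniform weights, that set consists of the probability vectors $(1/N+u_i/\sqrt N)_i$ with $\|u\|_1\le\lambda\sqrt N$ and $\|u\|_\infty\le\lambda$. Let $N=4q^2$ and $\lambda\le1$, and let $Z$ be the indicator of $q$ samples. Taking $u_i=\lambda$ on these samples and $u_i=-\lambda q/(N-q)$ elsewhere gives an expectation of at least $\lambda/2$. In contrast, $\mathcal M(Z)\le\frac12N^{-1/2}+\lambda N^{-1/4}$. The ratio diverges whenever $\lambda\sqrt N\to\infty$. The polyhedral approximation of Ben-Tal and Nemirovski [2], which can be made arbitrarily accurate, avoids this loss.

## 4 Approximation Thresholds

For $h\ge0$, put $\ell_{h,-1}=0$. For $k\ge0$, define
$$
a_{0,k}=1,\qquad a_{h,k}=r\,a_{h-1,k}-\gamma\,\ell_{h-1,k-1}\quad(h\ge1),\qquad \ell_{h,k}=\frac1{a_{h,k}}.\tag{5}
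$$
For example, $a_{T,0}=r^T$ and $a_{T,1}=(r^T+r^{1-T})/(r+1)$.

**Lemma 2.** *We have $r^T=a_{T,0}>a_{T,1}>\dots>a_{T,T}=1$. For $0\le k<T$,*
$$
r^{-kT}\le\frac{a_{T,k}-1}{\binom{T}{k+1}\gamma^{k+1}}\le r^T
\qquad\text{and}\qquad
a_{T,k}\ge1+r^T\Big(\frac{\gamma}{r^2}\Big)^{k+1}.
$$

These properties are verified in Appendix C. We now derive (5) twice, first from an algorithm and then from a family of hard instances.

### 4.1 A Hierarchy of Surrogates

The surrogate of level $k$ uses its own cost-to-go where the weights are positive. Where they are negative, it uses a scaled-down copy of level $k-1$. Set $U_T^k=V_T$ and, for $t<T$,
$$
U_t^k(x_{t-1},\xi_t)=\min_{x_t\in\mathcal X_t(x_{t-1},\xi_t)}\Big\{c_t^\top x_t+\mathcal H\big(U^k_{t+1}(x_t,\tilde\xi_{t+1}),\ \ell_{T-t-1,k-1}\,U^{k-1}_{t+1}(x_t,\tilde\xi_{t+1})\big)\Big\}.\tag{6}
$$
For $k=0$ the second argument is zero. Let $U^k$ denote the stage-$0$ value.

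**Proposition 1.** *Under (A1) and (A2), $V\le U^k\le a_{T,k}V$. If (A3) also holds and $k$ is fixed, then distinguishing $U^k\le\theta$ from $U^k>\theta+\epsilon$, for rational inputs $\theta$ and $\epsilon>0$, is in $\Sigma_k^p$.*

The proof appears in Appendix D.

### 4.2 A Hard Family

Fix $0\le k<T$. Let $\psi$ be a 3-CNF formula with $m\ge1$ clauses in blocks of variables $z_1,\dots,z_{k+1}\in\{0,1\}^n$. Define
$$
W_{k+1}=\psi,\qquad W_j(z_1,\dots,z_j)=\neg\,\exists z_{j+1}\,W_{j+1}(z_1,\dots,z_{j+1})\quad(1\le j\le k).
$$
Deciding whether $\exists z_1W_1(z_1)$ is $\Sigma^p_{k+1}$-complete for fixed $k$, and PSPACE-complete when $k$ is part of the input [15, 16].

We associate a multistage problem with $\psi$. Its data follow a shock process. At each stage $t<T$, after observing $\omega_1,\dots,\omega_t$, the decision maker chooses $y_t\in[0,1]^n$ at no cost. Let $t_0=0$, let $t_1<t_2<\cdots$ be the shock times, and put $z_j=y_{t_{j-1}}$. Thus each shock opens the next move of the game.

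Let $\bar z$ be the rounding of $z$ to a binary vector, with ties rounded down. For a parameter $K\ge2$, define
$$
\phi_j=\Big(1-K\sum_{i=1}^j\|z_i-\bar z_i\|_1\Big)_+,\qquad \beta_j=\prod_{i=1}^j\ell_{T-t_i,\,k-i},\qquad \phi_0=\beta_0=1 .
$$
The only cost is paid at stage $T$. It equals
$$
F=\begin{cases}\beta_j\,\phi_j&\text{if exactly }j\le k\text{ shocks occur},\\[2pt]
\beta_k\,\phi_{k+1}\,\psi(\bar z_1,\dots,\bar z_{k+1})&\text{if at least }k+1\text{ shocks occur}.\end{cases}\tag{7}
$$

**Proposition 2.** *For this problem, the objective of (2) at stage $0$ satisfies $G\ge1$. If $W_1(\bar y_0)$ is false, then $G(y_0)\ge a_{T,k}$. If $y_0$ is binary, then $G(y_0)=1$ when $W_1(y_0)$ is true and $G(y_0)=a_{T,k}$ otherwise.*

We prove this in Appendix E. Appendix F shows that the problem can be approximated uniformly by an MSLP of polynomial size.

### 4.3 Complexity for a Fixed Horizon

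The two constructions together give our main result.

**Theorem 2 (Exact Thresholds).** *Assume (A1)–(A3), and fix $\alpha>1$ and $0\le k\le T$.*

*(a) If $\alpha>a_{T,k}$, then $\mathrm{Gap}(\alpha)$ is in $\Sigma_k^p$.*

*(b) If $\alpha<a_{T,k}$, then $\mathrm{Gap}(\alpha)$ is $\Sigma_{k+1}^p$-hard. Moreover, no polynomial-time algorithm with a $\Sigma^p_k$ oracle always returns an $\alpha$-optimal first-stage decision, unless $\Sigma_{k+1}^p\subseteq\mathrm P^{\Sigma_k^p}$.*

*In particular, for $1\le k\le T$ and $a_{T,k}<\alpha<a_{T,k-1}$, the problem $\mathrm{Gap}(\alpha)$ is $\Sigma_k^p$-complete. Part (b) holds even for stagewise independent two-point data that enter only the right-hand side, with total cost in $[0,1]$.*

The proof is completed in Appendix F. As an illustration, take $T=3$ and $\lambda^2=8$, so that $r=2$ and $\gamma=1$.

**Table 2.** Complexity of $\mathrm{Gap}(\alpha)$ for $T=3$ and $\lambda^2=8$

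| Factor | $\alpha>8$ | $\frac{11}4<\alpha<8$ | $\frac43<\alpha<\frac{11}4$ | $1<\alpha<\frac43$ |
|---|---|---|---|---|
| Complexity | in P | NP-complete | $\Sigma_2^p$-complete | $\Sigma_3^p$-complete |

For fixed $T$, the robust problem is a convex program of polynomial size. Theorem 1 and the case $k=0$ of Theorem 2 therefore show that the surrogate chosen in [11] has the best worst-case factor available in polynomial time, unless $\mathrm P=\mathrm{NP}$. This optimality also holds additively.

**Corollary 1.** *Assume (A1)–(A3), and let the total cost lie in $[0,1]$. Then $V\in[V^{\rm DR},V^{\rm DR}+r^T-1]$. It is NP-hard to compute an interval that contains $V$ and has any fixed length below $r^T-1$.*

*Proof.* The inclusion follows from Theorem 1 and $V^{\rm DR}\le1$. For $k=0$, the values of the instances in Appendix F are arbitrarily close to $1$ or to $r^T$, according to whether $\psi$ is satisfiable. □

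For $T=1$, the bound $\lambda^2$ of [3] thus improves to $\gamma\le\lambda^2/4$, and no efficient method can reduce it further unless $\mathrm P=\mathrm{NP}$.

**Remark 3.** The hard instances arise from the kernel weights of [11]. Let their shock probability be $e/f$. Take $f^2$ trajectories indexed by pairs $(i,j)\in\{1,\dots,f\}^2$. Trajectory $(i,j)$ has a shock at odd stages if $i\le e$, and at even stages if $j\le e$. Among the trajectories that share a value of $\xi_t$, a fraction $e/f$ has a shock at stage $t+1$. The Nadaraya–Watson estimate of the shock probability is therefore $e/f$ for every kernel and bandwidth.

### 4.4 Long Horizons

SDDP is mainly used when $T$ is large, and then the number of alternations can grow with the horizon.

**Theorem 3.** *Assume (A1)–(A3), with $T$ part of the input, and fix $\delta\in(0,1)$. Computing $V$ within the factor $r^{(1-\delta)T}$ is PSPACE-hard. This holds even for stagewise independent two-point data, total cost in $[0,1]$, and $V^{\rm DR}=1$.*

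Appendix G supplies the proof. In contrast to Theorem 2, it uses random constraint matrices.

## 5 Conclusion

For nonnegative costs, the $\chi^2$ robust formulation of [11] approximates nested variance regularization within the factor $r^T$. No convex objective improves on this factor in the worst case. For a fixed horizon, no polynomial-time algorithm does either, unless $\mathrm P=\mathrm{NP}$. Smaller factors require successive levels of the polynomial hierarchy, at the thresholds (5). We have not classified the gap problem when $\alpha$ equals a threshold. Our hard instances also use a growing decision dimension, so they do not preclude better approximations in fixed dimension.

## Appendices

### A Proof of Lemma 1

Every feasible pair in (3) satisfies
$$
1+2\,\mathbb Ev=\mathbb E[u+v]\le\|u+v\|_2\le\kappa,\qquad\text{so}\qquad\mathbb Ev\le\gamma.\tag{A.1}
$$
Let $w$ attain $\mathcal M(Z)$ in (1). The pair $(u,v)=(w_+,(-w)_+)$ is feasible in (3).

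(i) The first inequality is immediate from (1). By (A.1), $1\le\mathbb Ew_+\le r$. Thus $w_+/\mathbb Ew_+$ is feasible for $\mathcal D$, and $\mathcal M(Z)\le\mathbb E[w_+Z]\le r\mathcal D(Z)$.

(ii) For the same pair, $\mathbb E[wZ]\le\mathbb E[uU-vL]$.

(iii) Let $(u,v)$ be any feasible pair, and put $w'=au-\ell v$. By (A.1),
$$
a\le\mathbb Ew'=a+(a-\ell)\,\mathbb Ev\le ra-\gamma\ell .
$$
Also $|w'|\le a(u+v)$, so $\|w'/\mathbb Ew'\|_2\le\kappa$. Hence $w'/\mathbb Ew'$ is feasible for $\mathcal M$. Since $\mathcal M(Z)\ge\mathbb EZ\ge0$,
$$
\mathbb E[uU-vL]\le\mathbb E[w'Z]\le(\mathbb Ew')\,\mathcal M(Z)\le(ra-\gamma\ell)\,\mathcal M(Z).\qquad\square
$$

### B Proof of Theorem 1

All cost-to-go functions are nonnegative by (A2). We show by backward induction that $V_t^{\rm DR}\le V_t\le r^{T-t}V_t^{\rm DR}$. Equality holds at $t=T$. The functional $\mathcal D$ is monotone and positively homogeneous, so the induction hypothesis and Lemma 1(i) give
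$$
\mathcal D(V^{\rm DR}_{t+1})\le\mathcal M(V_{t+1})\le r\,\mathcal D(V_{t+1})\le r^{T-t}\,\mathcal D(V_{t+1}^{\rm DR}).
$$
Adding the nonnegative stage cost compares the two objectives, and minimizing completes the step. If $x_0$ minimizes $G^{\rm DR}$, then $G(x_0)\le r^TV^{\rm DR}\le r^TV$.

For sharpness, choose $y\in[0,1]$ at stage $0$ and record a shock process in the state. At stage $T$, pay $\max\{1-\sum_t\omega_t,\ |2y-1|\}$. This is an MSLP. After any shock, the cost-to-go is $R=|2y-1|$. Applying (4) along the shock-free scenario gives
$$
G(y)=R+r^T(1-R).
$$
The density that puts all mass on the absence of a shock has second moment $1/(1-\pi)=2\kappa/(\kappa+1)<\kappa^2$. It is therefore feasible for $\mathcal D$, and $G^{\rm DR}\equiv1$.

Fixing $y=1/2$ yields $V=r^T$ and $V^{\rm DR}=1$. Without this restriction, $G(0)=G(1)=1$. Any convex $\tilde G\le G$ then has $\tilde G(1/2)\le1$, whereas $G(1/2)=r^T$. □

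### C Proof of Lemma 2

Since $r-\gamma=1$, induction on $h$ gives $1\le a_{h,k}\le r^h$, and $a_{h,k}=1$ for $k\ge h$. For $k\ge1$,
$$
a_{h,k-1}-a_{h,k}=r(a_{h-1,k-1}-a_{h-1,k})+\gamma(\ell_{h-1,k-1}-\ell_{h-1,k-2}).
$$
By induction on $h$, both terms are nonnegative, and the second is positive when $k\le h$. This proves the ordering.

Put $e_{h,k}=a_{h,k}-1$. Then $h\gamma\le e_{h,0}=r^h-1\le h\gamma r^h$, and for $k\ge1$,
$$
e_{h,k}=r\,e_{h-1,k}+\gamma\,\frac{e_{h-1,k-1}}{a_{h-1,k-1}}.\tag{C.1}
$$
Using $1\le a_{h-1,k-1}\le r^{h-1}$ and Pascal's identity, induction on $h$ gives
$$
r^{-kh}\tbinom h{k+1}\gamma^{k+1}\le e_{h,k}\le r^h\tbinom h{k+1}\gamma^{k+1}.
$$
Finally, $a_{k,k-1}\le r$ by (5), so (C.1) gives $e_{k+1,k}\ge(\gamma/r)^{k+1}$. Since $e_{h,k}\ge re_{h-1,k}$, we obtain $e_{T,k}\ge r^{T-k-1}(\gamma/r)^{k+1}$. □

### D Proof of Proposition 1

**Approximation factor.** We prove $V_t\le U^k_t\le a_{T-t,k}V_t$ for all $k$, by backward induction on $t$. The case $t=T$ is trivial. For $t<T$, put $h=T-t$ and $\ell=\ell_{h-1,k-1}$. By the induction hypothesis, the arguments $U$ and $L$ of $\mathcal H$ in (6) satisfy
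$$
\ell\,V_{t+1}\le L\le V_{t+1}\le U\le a_{h-1,k}V_{t+1}.
$$
Parts (ii) and (iii) of Lemma 1 and the recursion (5) give
$$
\mathcal M(V_{t+1})\le\mathcal H(U,L)\le a_{h,k}\,\mathcal M(V_{t+1}).
$$
Adding the nonnegative stage cost and minimizing completes the step.

**Standard tools.** Below, "poly" denotes a polynomial in the input length and $\log(1/\epsilon)$, which may depend on $T$, $k$ and $\lambda$. We use three facts.

- The vertices of a rational polytope have polynomial bit length [14, Chapter 10].
- Let $E$ be a rational matrix, and suppose $\{y:Ey\le b\}$ and $\{y:Ey\le b'\}$ are both nonempty. Then each point of the first is within $2^{\rm poly}\|b-b'\|_\infty$ of the second [5; 14, Chapter 10].
- A convex $2^{\rm poly}$-Lipschitz function that can be evaluated to any accuracy in polynomial time can be minimized to accuracy $\epsilon$ in time poly. This holds over a rational polytope, or over a convex body with a polynomial-time membership test and known inner and outer balls [4, Section 4.3].

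The last fact lets us evaluate $\mathcal H$ to any accuracy in polynomial time. Indeed, after discarding transitions of probability zero, the feasible set in (3) is bounded, and $(u,v)=(1+\eta,\eta)$ lies in its relative interior for a small constant $\eta>0$. By (A.1), $\mathcal H$ is $\kappa$-Lipschitz in the maximum norm of $(U,L)$.

**Policies.** Fix a stage $t$ and a reachable pair $(x,\xi_t)$. Unfold the future into a scenario tree, which has at most $(T+1)N^T$ nodes. By (A1), the feasible assignments $\mathbf y$ of decisions to its nodes form a nonempty polytope $\Pi(x)$ of polynomial description. The state $x$ enters only its right-hand side.

Define $J^k(\mathbf y)$ by evaluating (6) along $\mathbf y$ without minimizing. The first argument of $\mathcal H$ consists of the values already computed at the children. The second remains the scaled function $U^{k-1}$, evaluated at the current decision. Since $\mathcal H$ is nondecreasing in its first argument,
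$$
U_t^k(x,\xi_t)=\min_{\mathbf y\in\Pi(x)}J^k(\mathbf y).
$$

If the functions $U^{k-1}_s$ are $2^{\rm poly}$-Lipschitz on reachable states, then $J^k$ is $2^{\rm poly}$-Lipschitz on feasible policies. By the second fact, so is $U_t^k$ on reachable states. For $k=0$ no hypothesis is needed, so these bounds hold for every fixed $k$. They also show that the minima are attained, including those in (2), since $U^T_t=V_t$. All values are bounded by $2^{\rm poly}$.

For rational $x$, write a minimizer as a convex combination of at most $\dim\Pi(x)+1$ vertices, and round the coefficients while keeping their sum equal to one. This gives a feasible policy of bit length poly whose value is within $\epsilon/4$ of the minimum.

**Induction on $k$.** We show that $U_t^k(x,\xi_t)$ can be computed within $\epsilon$ in time poly with a $\Sigma_k^p$ oracle, at every rational reachable state.

For $k=0$, the function $\mathcal H(\cdot,0)$ is convex and nondecreasing. Hence $J^0$ is convex, and the third fact applies. This also decides the stated problem in polynomial time.

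For $k\ge1$, consider a nondeterministic machine with a $\Sigma_{k-1}^p$ oracle. It guesses a rational policy of bit length poly and checks its feasibility exactly. It then computes $J^k$ within $\epsilon/4$, using the induction hypothesis for the polynomially many values of $U^{k-1}$. It accepts if the result is at most $\theta+\epsilon/2$.

Some guess is accepted if $U_t^k\le\theta$, and none is accepted if $U_t^k>\theta+\epsilon$. The accepted language lies in $\Sigma_k^p$, which proves the stated membership. Binary search with this language computes $U_t^k$ to any accuracy and completes the induction. □

### E Proof of Proposition 2

We prove the following claim by downward induction on $j=k+1,\dots,1$. If the $j$-th shock occurs at stage $t$, then the cost-to-go at that node is
$$
\beta_{j-1}\phi_j\times\begin{cases}1&\text{if }W_j(\bar z_1,\dots,\bar z_j)\text{ is true},\\ \ell_{T-t,k-j}&\text{otherwise.}\end{cases}\tag{E.1}
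$$
For $j=k+1$, the terminal cost is already determined, and (E.1) is (7) because $\ell_{T-t,-1}=0$.

Suppose (E.1) holds for $j+1$, where $0\le j\le k$. Consider the node of the $j$-th shock, at stage $t$, or the root if $j=0$. Two cases are immediate:

- If $\phi_j=0$, all subsequent terminal costs vanish, and (E.1) holds.
- If $t=T$, the cost is $\beta_j\phi_j$, and (E.1) holds because $\ell_{0,k-j}=1$.

Otherwise, divide all subsequent costs by $\beta_j\phi_j$, which is permitted because $\mathcal M$ is positively homogeneous. Fix the decision $z_{j+1}=y_t$ and put $\rho=\phi_{j+1}/\phi_j\in[0,1]$. Note that $\rho=1$ if $z_{j+1}$ is binary.

Later decisions at stages without a shock do not affect the cost. Follow the continuation with no further shock, and let $C_h$ be its normalized value when $h$ transitions remain. Then $C_0=1$, and $C_{T-t}$ is the normalized objective value of the decision $z_{j+1}$.

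By the induction hypothesis, a shock that leaves $h-1$ transitions has normalized value
$$
R_{h-1}=\begin{cases}\rho&\text{if }W_{j+1}(\bar z_1,\dots,\bar z_{j+1})\text{ is true},\\ \rho\,\ell_{h-1,k-j-1}&\text{otherwise.}\end{cases}
$$
In both cases $R_{h-1}\le1$. If $C_{h-1}\ge1$, then (4) applies and gives
$$
C_h=rC_{h-1}-\gamma R_{h-1}\ge1 .
$$
This recursion therefore holds for every $h$. Comparing it with (5) gives three conclusions:

1. $C_{T-t}\ge1$ for every $z_{j+1}$.
2. If $W_{j+1}$ is false at the rounded point, then $C_{T-t}\ge a_{T-t,k-j}$, with equality for binary $z_{j+1}$.
3. If $z_{j+1}$ is binary and $W_{j+1}$ is true, then $C_{T-t}=1$.

For $j=0$, these are the assertions of the proposition.

For $j\ge1$, minimize over $z_{j+1}$. If $W_j$ is false, some binary $z_{j+1}$ makes $W_{j+1}$ true, and the cost-to-go is $\beta_j\phi_j$. If $W_j$ is true, no such move exists, and the cost-to-go is $\beta_j\phi_j\,a_{T-t,k-j}$. Since $\beta_j=\beta_{j-1}\ell_{T-t,k-j}$, this is (E.1). □

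### F Proof of Theorem 2

**Part (a).** Choose rationals $\alpha_1$ and $\alpha_2$ with $a_{T,k}<\alpha_1<\alpha_2<\alpha$. By Proposition 1, $V\le\theta$ implies $U^k\le\alpha_1\theta$, while $V>\alpha\theta$ implies $U^k>\alpha_2\theta$. Separating these cases is in $\Sigma_k^p$, again by Proposition 1.

**Part (b).** Here $k<T$, since $a_{T,T}=1$. We convert the problem of Section 4.2 into a rational MSLP.

*Step 1: replacing the predicate.* Extend the literals affinely to the cube, so that a literal $q$ takes the value $z$ or $1-z$ for its variable $z$. Put
$$
\tilde\phi=\Big(1-K\sum_{i=1}^{k+1}\|z_i-\bar z_i\|_1-2\sum_{\text{clauses }C}\big(1-\max_{q\in C}q\big)\Big)_+ .
$$
We claim that
$$
|\tilde\phi-\phi_{k+1}\psi(\bar z)|\le2m/K.\tag{F.1}
$$
If $\phi_{k+1}=0$, both terms vanish. Otherwise every coordinate is within $1/K\le1/2$ of its rounding. If $\psi(\bar z)$ is true, each clause contributes at most $1/K$ to the second sum, which gives (F.1). If $\psi(\bar z)$ is false, some clause contributes at least $1/2$, so $\tilde\phi=0$.

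*Step 2: rational data.* Let $\epsilon\in(0,1)$ be rational, and take $K=\lceil4m/\epsilon\rceil$. In (7), replace $\phi_{k+1}\psi$ by $\tilde\phi$. Replace each factor $\ell$ in $\beta_j$ by a rational in $(0,1]$ within $\epsilon/(2k+2)$ of it. The terminal cost stays in $[0,1]$ and changes by at most $\epsilon$. Also replace $\pi$ by a positive rational $\pi'\in[\pi-\epsilon^2,\pi]$.

In both problems all cost-to-go values lie in $[0,r^T]$, because $0\le\mathcal M(Z)\le r\max Z$ for $Z\ge0$. For a two-point variable with values in this range, changing $\pi$ to $\pi'$ changes $\mathcal M$ by at most $(1+\lambda)r^T\epsilon$. By (1), $\mathcal M$ is $\kappa$-Lipschitz in the maximum norm, and minimization does not increase uniform errors. Hence the new stage-$0$ objective $G'$ satisfies
$$
\sup|G'-G|\le\Gamma\epsilon,\qquad\Gamma=\kappa^T\big(1+T(1+\lambda)r^T\big).\tag{F.2}
$$

*Step 3: linear encoding.* Let the state record all previous decisions and shocks. This requires only equality constraints with $\omega_t$ on the right-hand side. For $\omega'\in\{0,1\}^T$, let $F_{\omega'}(y)$ be the modified terminal cost in scenario $\omega'$.

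For a scalar $z\in[0,1]$, we have $|z-\bar z|=1-\max\{z,1-z\}$. Each $F_{\omega'}$ is therefore the positive part of a constant plus a nonnegative combination of maxima of at most three affine functions. Its epigraph has a linear description of size $O(n+m)$ for fixed $T$, with auxiliary variables in $[0,1]$.

At stage $T$, solve
$$
\min\big\{s\in[0,1]:\ s\ge F_{\omega'}(y)-\|\omega-\omega'\|_1\ \ \text{for all }\omega'\in\{0,1\}^T\big\}.
$$
For fixed binary $\omega'$, the distance is affine in $\omega$ on the cube. Since all terminal costs lie in $[0,1]$, the optimal value is $F_\omega(y)$. After adding slack variables, we obtain an MSLP that satisfies (A1)–(A3) and the restrictions in the theorem. For fixed $T$, it is constructed in polynomial time.

*Step 4: the reduction.* Choose a rational $\eta>0$ with $\alpha(1+\eta)<a_{T,k}-\eta$, and a constant $\epsilon$ with $\Gamma\epsilon\le\eta$. By Proposition 2 and (F.2), the optimal value is at most $1+\eta$ if $\exists z_1W_1(z_1)$, and at least $a_{T,k}-\eta$ otherwise. With $\theta=1+\eta$, this proves that $\mathrm{Gap}(\alpha)$ is $\Sigma^p_{k+1}$-hard.

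Finally, suppose the quantified formula is true and $y_0$ is $\alpha$-optimal. Then $G'(y_0)<a_{T,k}-\eta$, so $G(y_0)<a_{T,k}$. By Proposition 2, $W_1(\bar y_0)$ is true. If the formula is false, $W_1(\bar y_0)$ is false for every $y_0$. One $\Sigma_k^p$ query evaluates $W_1(\bar y_0)$. An algorithm as in part (b) would thus place a $\Sigma^p_{k+1}$-complete problem in $\mathrm P^{\Sigma_k^p}$. □

### G Proof of Theorem 3

Let the number of blocks $k+1$ be part of the input. Choose an integer constant $C\ge1$ with $r^{\delta C}\ge r^2/\gamma$, and set $T=C(k+1)$. By Lemma 2,
$$
a_{T,k}\ge1+r^{(1-\delta)T}.
$$
Apply Steps 1 and 2 of Appendix F with $\epsilon$ small enough that $\eta:=\Gamma\epsilon\le r^{-T}/4$. All numbers involved have polynomial bit length, and the factors $\ell$ can be computed to this precision from (5) in polynomial time. The optimal value is then at most $1+\eta$ or at least $a_{T,k}-\eta$, according to whether the formula is true. The ratio of these bounds exceeds $r^{(1-\delta)T}$.

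Step 3 would now have exponential size, so we use a different encoding. The state consists of registers $0,\dots,k+1$. Register $j$ holds a scalar $s_j$ and $k+1$ blocks of length $n$. We maintain the following invariant:

- After exactly $j\le k$ shocks, register $j$ equals $\beta_j(1,z_1,\dots,z_{j+1},0,\dots,0)$.
- After at least $k+1$ shocks, register $k+1$ equals $\beta_k(1,z_1,\dots,z_{k+1})$.
- All other registers are zero.

At stage $0$, we set $s_0=1$, and the first block of register $0$ is a decision in $[0,1]^n$. At a stage without a shock, all registers are copied. A shock at stage $t$ triggers three updates:

- Register $0$ becomes zero.
- For $1\le j\le k$, register $j$ becomes the old register $j-1$ multiplied by the rational approximation of $\ell_{T-t,k-j}$. The exception is its block $j+1$, which is a new decision in $[0,s_j]^n$.
- Register $k+1$ becomes the sum of the old registers $k$ and $k+1$.

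These constraints are linear, depend only on $t$ and $\omega_t$, and preserve the invariant. A block chosen at stage $T$ does not affect the cost.

The terminal cost is a sum over the registers. Register $j\le k$ contributes the homogenization of $\phi_j$, obtained by multiplying every constant term in its linear description by $s_j$. Register $k+1$ contributes the homogenization of $\tilde\phi$. Zero registers contribute nothing, so the sum is the modified cost (7). This gives an MSLP of polynomial size that satisfies (A1)–(A3), and the reduction from quantified Boolean formulas is complete.

All terminal costs are at most $1$, and the shock-free scenario costs exactly $1$. Since $\pi'\le\pi$, the density that excludes the next shock is feasible for $\mathcal D$, as in Appendix B. Hence $V^{\rm DR}=1$. □
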